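\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
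\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}

\title{\Large Covariate shift in nonparametric regression\\ on the past of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a response depends on the current state of a rapidly mixing Markov chain, the known rates under covariate shift involve the source and target kernels only through their invariant distributions. We ask what happens when the response also depends on the past, with geometrically fading memory. For every pair of irreducible and aperiodic transition matrices $P,Q$ on a finite alphabet, we determine the minimax risk up to constants, uniformly in the two sample sizes. Outside two explicit degenerate cases it is $n_P^{-s}n_Q^{-t}/(1+st\sqrt{\log(n_P+n_Q)})$, where $(s,t)$ is the best point on a curve defined by the Perron root of $(p_{ij}^{-s}q_{ij}^{1-t})$. Any two distinct chains with the same possible transitions therefore have a range of sample sizes in which the pooled data give a polynomially faster rate than either sample. We also find the unique best source chain, which is a tempered version of the target. No sequential design has a faster rate, and it is polynomially better than the target itself unless the target has maximal entropy.
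\end{abstract}

\section{Introduction}
In regression under covariate shift, a function $f^\ast$ is learned from noisy evaluations at $n_P$ source covariates and $n_Q$ target covariates, and the error is measured under the target law. For independent covariates with laws $\mu$ and $\nu$, Pathak, Ma and Wainwright \cite{PMW} bound the risk of the Nadaraya--Watson (NW) estimator in terms of the similarity measure
\[
\rho_h(\mu,\nu)=\int\frac{\nu(\dd x)}{\mu(B(x,h))}.
\]
Pairs with $\rho_h\lesssim h^{-\alpha}$ form an \emph{$\alpha$-family}, a refinement of the transfer exponent of \cite{KM}. For such pairs, source data give the rate $n_P^{-2\beta/(2\beta+\alpha)}$ over $\beta$-H\"older functions.

Our starting point is the work of Trottner \cite{T}, who extends this bound to covariates generated by two Markov chains with pseudo spectral gaps. The rate is then governed by $\rho_h(\pi^P,\pi^Q)$, where $\pi^P,\pi^Q$ are the invariant distributions, and the dynamics affect only the constants. For finite chains the rate is parametric whatever the shift \cite[Section 5.1]{T}. These conclusions concern responses that depend on the current state alone. In the speech and language applications that motivate \cite{T}, a label usually depends on the preceding symbols as well. This leads to the following question: \emph{if the response remembers the past of the chain, what is a trajectory of $P$ worth for prediction under $Q$, and which $P$ is best?}

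\paragraph{Contribution and organization of the paper}
We answer this question for finite chains and geometrically fading memory. In the model of Section \ref{sec:model}, changing the past beyond the last $k$ letters changes $f^\ast$ by at most $Le^{-\beta k}$. The object that determines the rate is the \emph{transfer region}
\begin{equation}\label{eq:K}
\cK=\Big\{(s,t)\in[0,\infty)^2:\ \varrho\big((p_{ij}^{-s}q_{ij}^{1-t})_{i,j}\big)\le e^{2\beta(1-s-t)}\Big\},
\end{equation}
where $\varrho$ is the spectral radius and entries with $q_{ij}=0$ are set to zero. We study it in Section \ref{sec:tilt}. Our main result, Theorem \ref{thm:main}, gives the order of the minimax risk for every pair $(P,Q)$. Apart from two degenerate cases, which we also solve, this order is
\[
\frac{n_P^{-s}\,n_Q^{-t}}{1+st\sqrt{\log (n_P+n_Q)}},\qquad\text{where $(s,t)$ maximizes $n_P^sn_Q^t$ over $\cK$.}
\]
It is attained by an estimator that knows $\beta$ but neither $P$ nor $Q$. Section \ref{sec:explicit} draws three conclusions.
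\begin{itemize}
\item Unless the source is degenerate, the minimax rate is polynomially faster than the $\alpha$-family rate, and no NW estimator with a deterministic global bandwidth attains it (Proposition \ref{prop:alpha}).
\item If $P\ne Q$ have the same zero pattern, there is a range of sample sizes in which pooling is polynomially better than using the better sample. This holds however close $P$ and $Q$ are (Corollary \ref{cor:pool}).
\item The best source is obtained by raising the entries of $Q$ to an explicit power in $(1/2,1)$ and renormalizing. It is rate optimal among all sequential designs, whereas $Q$ itself is so only if it has maximal entropy (Theorem \ref{thm:best}).
\end{itemize}

The closest statistical results concern independent covariates with Lebesgue densities. Schmidt-Hieber and Zamolodtchikov \cite{SZ} observed that pooling can improve on both samples. Zhou and Yang \cite{ZY} found the minimax rate for a beta source and a uniform target. Zamolodtchikov \cite{Z} obtained multiplicative rates, up to logarithms, over classes defined by negative moments of the densities. There the gain comes from a density that vanishes fast enough or from heavy tails, and the rate exponent is piecewise linear in $\log n_Q/\log n_P$. Here the two covariate laws are mutually singular, the data are dependent, and the exponent is strictly convex throughout the range in which pooling helps. Estimation with infinite memory but without shift is studied in \cite{Ag,AD}. That a mismatched training law can help is known in other models \cite{GA,HK}.

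The closest analytic result is due to Jacquet, Milioris and Szpankowski \cite{JMS}, who count the common subwords of two Markov strings of comparable lengths by Mellin transforms. Entrywise products of powers of two transition matrices, and a factor $(\log n)^{-1/2}$, already appear in their work. We need bounds that are uniform over all pairs of sample sizes, including the transitions between regimes. We obtain them by exponential tilting, following the approach of Ney and Spitzer \cite{NS} to Green functions.

\paragraph{Notation}
We write $a\wedge b$ and $a\vee b$ for minimum and maximum. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $P,Q,\beta,L$ and the noise level $\sigma$, but never on sample sizes. Inequalities between vectors are coordinatewise, $\one$ is a vector of ones, and $|\cdot|$ is the Euclidean norm or the length of a word.

\section{Covariate shift regression model with memory}\label{sec:model}
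Let $\cA$ be a finite alphabet with at least two letters. Let $P=(p_{ij})$ and $Q=(q_{ij})$ be irreducible and aperiodic transition matrices on $\cA$ with invariant vectors $\pi^P,\pi^Q$, and let $(Z^P_l)_{l\in\mathbb Z}$ and $(Z^Q_l)_{l\in\mathbb Z}$ be independent stationary chains with these matrices. For $R\in\{P,Q\}$, the covariate at time $l$ is the history
\[
X^R_l=(\dots,Z^R_{l-1},Z^R_l).
\]
It lies in the space $\cX$ of sequences $x=(\dots,x_{-1},x_0)$. Let $x^{(k)}$ be the word formed by the last $k$ letters of $x$, and let $[w]$ be the set of histories ending in the word $w$. Put $d(x,x')=e^{-k}$, where $k$ is the length of the longest common suffix of $x$ and $x'$. The balls of positive radius in $(\cX,d)$ are the sets $[w]$. We denote the law of $X_0^R$ by $\mu^R$, so that
\[
\mu^P[w]=\pi^P_{w_1}p_{w_1w_2}\cdots p_{w_{k-1}w_k},\qquad w=w_1\dots w_k.
\]

Let $n=n_P+n_Q\ge1$, and let $X_1,\dots,X_n$ list the histories $X^P_1,\dots,X^P_{n_P},X^Q_1,\dots,X^Q_{n_Q}$. We observe these covariates and
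\[
Y_l=f^\ast(X_l)+\xi_l,\qquad l=1,\dots,n,
\]
where the $\xi_l$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the chains. For $\beta,L>0$, the regression function belongs to
\[
\cH(\beta,L)=\{f\colon\cX\to\R:\ |f(x)-f(x')|\le L\,d(x,x')^\beta\}.
\]
Examples are Lipschitz functions of an exponentially weighted average $\sum_{k\ge0}e^{-\beta k}\phi(x_{-k})$, or of the state of any contracting recursion driven by the letters. The minimax generalization risk is
\[
\cR(n_P,n_Q)=\inf_{\hat f}\sup_{f^\ast\in\cH(\beta,L)}\E\big[\|\hat f-f^\ast\|^2_{L^2(\mu^Q)}\big],
\]
where the estimators may depend on $P$ and $Q$. Throughout we put $\theta=e^{-2\beta}$. In rate formulas, a sample size of $0$ is read as $1$.

We also consider \emph{sequential designs}, in which each $X_l\in\cX$ is a measurable function of $Y_1,\dots,Y_{l-1}$ and of a random seed independent of the noise. The Markov design is the special case in which the seed consists of the two chains.

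\begin{remark}
The process $X^R$ is itself a Markov chain with invariant distribution $\mu^R$, but the results of \cite{T} do not apply to it. Since $X^R_{l-1}$ is a function of $X^R_l$, the adjoint of its transition operator is an isometry of $L^2(\mu^R)$, and the pseudo spectral gap is zero. Moreover, by the ergodic theorem, $\mu^P$ and $\mu^Q$ are mutually singular whenever $P\neq Q$, even if $\pi^P=\pi^Q$.
\end{remark}

\section{Tilted Markov chains and the transfer region}\label{sec:tilt}
Let $\cE=\{(i,j):q_{ij}>0\}$. We write $Q\ll P$ if $p_{ij}>0$ on $\cE$, and we assume this throughout the section. On $\cE$ define
\[
g_{ij}=(u_{ij},v_{ij})=\big(-\log(\theta p_{ij}),\,-\log(\theta q_{ij})\big)\in[2\beta,\infty)^2 .
\]
For $z=(s,t)\in\R^2$, let $M(z)$ be the matrix with entries
\[
M(z)_{ij}=\theta q_{ij}e^{z^\top g_{ij}}=\theta^{1-s-t}p_{ij}^{-s}q_{ij}^{1-t}
\]
on $\cE$ and zeros elsewhere. Put $\Lambda(z)=\log\varrho(M(z))$, so that the region \eqref{eq:K} is $\cK=\{z\ge0:\Lambda(z)\le0\}$. If $a(z)$ is a positive right Perron vector of $M(z)$, the \emph{tilted matrix}
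\[
(Q_z)_{ij}=e^{-\Lambda(z)}M(z)_{ij}\,a_j(z)/a_i(z)
\]
is stochastic, irreducible and aperiodic.

Call a function on $\cE$ a \emph{coboundary} if it has the form $\phi_j-\phi_i$. We use the following standard facts \cite[Chapter 4]{PP}. The function $\Lambda$ is analytic and convex. Its gradient $m_z=\nabla\Lambda(z)$ is the stationary mean of $g$ under $Q_z$, so both coordinates of $m_z$ are bounded and at least $2\beta$. For $\eta\in\R^2$, the number $\eta^\top\nabla^2\Lambda(z)\eta$ is the asymptotic variance of $\eta^\top g$ under $Q_z$, and it vanishes if and only if $\eta^\top(g-m_z)$ is a coboundary.

We have $\Lambda(0)=-2\beta$. Some row of $Q$ has two positive entries, so $M(1,0)$ and $M(0,1)$ dominate $Q$ entrywise and differ from it. Their Perron roots therefore exceed $1$, and there are unique $s_\ast,t_\ast\in(0,1)$ with
\[
\Lambda(s_\ast,0)=\Lambda(0,t_\ast)=0 .
\]
The number $t_\ast$ depends only on $Q$ and $\beta$, so it is defined even when $Q\not\ll P$. The compact curve $\Gamma=\{z\ge0:\Lambda(z)=0\}$ is the graph $\{(\gamma(t),t):0\le t\le t_\ast\}$ of a smooth, decreasing, concave function $\gamma$. On $\Gamma$ we have $s\vee t\asymp1$.

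\begin{definition}
The pair $(P,Q)$ is \emph{aligned} if $u-cv$ is a coboundary for some $c>0$.
\end{definition}

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item If $(P,Q)$ is not aligned, then $\Sigma_z=\nabla^2\Lambda(z)+m_zm_z^\top$ is positive definite for all $z$, and $\gamma''<0$.
\item If $P$ and $Q$ have the same zero pattern, then $(P,Q)$ is aligned if and only if $P=Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\eta^\top\Sigma_z\eta=0$ with $\eta\ne0$. Then $\eta^\top m_z=0$ and $\eta^\top\nabla^2\Lambda(z)\eta=0$, so $\eta^\top g$ is a coboundary. The coordinates of $\eta$ are nonzero and of opposite signs because those of $m_z$ are positive. Hence the pair is aligned. For the second claim, take $\eta=(\gamma'(t),1)$ and differentiate $\Lambda(\gamma(t),t)=0$ twice. This gives $\eta^\top m_z=0$ and $\gamma''(t)=-\eta^\top\Sigma_z\eta/\partial_s\Lambda(z)$.

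(ii) Alignment means $\theta p_{ij}=(\theta q_{ij})^ce^{\phi_i-\phi_j}$, and this now holds for all $i,j$. Thus the matrix $((\theta q_{ij})^c)$ has Perron root $\theta$. This root is strictly decreasing in $c$ and equals $\theta$ at $c=1$, so $c=1$. Summing over $j$ shows that $Qe^{-\phi}=e^{-\phi}$. Hence $\phi$ is constant and $P=Q$. The converse is immediate.
\end{proof}

For $z\in\Gamma$, let $(\zeta_k)_{k\ge0}$ be a chain with matrix $Q_z$ and initial law $\pi^Q$ under $\PP_z$. Define a planar walk and its Green measure by
\[
S_k=(U_k,V_k)=\sum_{l=1}^kg_{\zeta_{l-1}\zeta_l},\qquad G_z(A)=\sum_{k\ge0}\PP_z(S_k\in A).
\]
Each coordinate increases by at least $2\beta$ per step. Therefore
\begin{equation}\label{eq:strip}
G_z(A)\le1+1/(2\beta)\quad\text{for every horizontal or vertical strip $A$ of width one.}
\end{equation}
The next lemma produces the logarithmic factor in the rate. Its proof combines Nagaev's spectral method \cite{N} with band-limited smoothing as in \cite{St}. It needs no non-lattice condition, and $\nabla^2\Lambda$ may be singular.

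\begin{lemma}\label{lem:green}
Suppose that $(P,Q)$ is not aligned. There are $\ell,\ell_0>0$ such that, uniformly in $z\in\Gamma$,
\begin{enumerate}
\item $G_z(y+[0,1]^2)\lesssim(1+|y|)^{-1/2}$ for all $y\in\R^2$;
\item $G_z(y+[0,\ell]^2)\gtrsim|y|^{-1/2}$ if $|y|\ge\ell_0$ and $y$ is within distance $|y|^{1/2}$ of the ray $\R_+m_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
All estimates below are uniform in $z$ by compactness of $\Gamma$. Let $(K_T)_{T\ge0}$ be an independent Poisson process of rate one and put $W_T=S_{K_T}$. Then
\begin{equation}\label{eq:poisson}
G_z(A)=\int_0^\infty\PP_z(W_T\in A)\,\dd T .
\end{equation}
For $\eta\in\mathbb C^2$ let $Q_z(\eta)=((Q_z)_{ij}e^{\eta^\top g_{ij}})$, which is similar to $M(z+\eta)$. At $\eta=0$ it has the simple eigenvalue $1$, and the real parts of its other eigenvalues are bounded away from $1$. Analytic perturbation theory \cite[Chapter II]{Kato} gives $\delta,c_1>0$ such that, for $|\eta|\le\delta$,
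\begin{align*}
\E_z[e^{\eta^\top W_T}]&=\pi^Qe^{T(Q_z(\eta)-I)}\one=(1+O(|\eta|))\,e^{T\psi(\eta)}+O(e^{-c_1T}),\\
\psi(\eta)&=e^{\Lambda(z+\eta)}-1=\eta^\top m_z+\tfrac12\eta^\top\Sigma_z\eta+O(|\eta|^3).
\end{align*}
Put $D_T=(W_T-Tm_z)/\sqrt T$. By Lemma \ref{lem:geom}, $\Sigma_z$ is uniformly positive definite. After decreasing $\delta$, we thus find $c_2>0$ and $T_0\ge1$ such that
\begin{equation}\label{eq:dom}
\big|\E_z[e^{(\lambda+\ii\omega)^\top D_T}]\big|\lesssim e^{-c_2|\omega|^2}
\end{equation}
for $T\ge T_0$ and real vectors with $|\lambda|\le1$ and $|\omega|\le\delta\sqrt T/2$. Also, $\E_z[e^{\ii\omega^\top D_T}]\to e^{-\omega^\top\Sigma_z\omega/2}$ for fixed $\omega$.

Let $F$ be a Schwartz function whose Fourier transform is supported in $\{|\omega|\le\delta/2\}$, and write $\Delta=(y-Tm_z)/\sqrt T$. Fourier inversion gives
\begin{equation}\label{eq:inv}
\E_z\big[e^{\lambda^\top D_T}F(W_T-y)\big]=\frac1{(2\pi)^2T}\int\widehat F\Big(\frac{\omega}{\sqrt T}\Big)e^{-\ii\omega^\top\Delta}\,\E_z[e^{(\lambda+\ii\omega)^\top D_T}]\,\dd\omega .
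\end{equation}
Fix a real Schwartz function $\chi$ with Fourier support in $\{|\omega|\le\delta/4\}$ and $\chi\ge1$ on $[0,1]^2$. One is obtained by dilating any real band-limited Schwartz function that equals $2$ at the origin.

(i) Take $F=\chi^2$ and a unit vector $\lambda$ with $\lambda^\top\Delta=|\Delta|$. On the event $\{W_T\in y+[0,1]^2\}$ we have $\lambda^\top D_T\ge|\Delta|-2$. With $T_y=|y|/|m_z|$, \eqref{eq:dom} and \eqref{eq:inv} therefore give
\[
\PP_z(W_T\in y+[0,1]^2)\lesssim T^{-1}e^{-|\Delta|}\le T^{-1}e^{-|m_z||T-T_y|/\sqrt T},\qquad T\ge T_0 .
\]
For large $|y|$, the integral of the right side over $[T_y/2,2T_y]$ is $O(|y|^{-1/2})$. Its integral over the rest of $[T_0,\infty)$ is $O(e^{-c\sqrt{|y|}})$. Since the steps are bounded, the times $T\le T_0$ contribute at most $T_0\PP(K_{T_0}\ge c|y|)\lesssim|y|^{-1}$ to \eqref{eq:poisson}. For bounded $y$, use \eqref{eq:strip}.

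(ii) Take $\lambda=0$ and $F(x)=(\ell^2/4-|x|^2)\chi(x)^2$, with $\ell$ so large that $\int F>0$. Multiplication by a polynomial does not enlarge the Fourier support, and $F\le C\one_{\{|x|\le\ell/2\}}$. Let $\varphi_z$ be the $\mathcal N(0,\Sigma_z)$ density. Dominated convergence in \eqref{eq:inv} yields
\[
\sup_{y\in\R^2,\,z\in\Gamma}\Big|T\,\E_z[F(W_T-y)]-\varphi_z(\Delta)\int F\Big|\longrightarrow0,\qquad T\to\infty.
\]
Applying this at the centre of the square $y+[0,\ell]^2$, we get $\PP_z(W_T\in y+[0,\ell]^2)\gtrsim1/T$ when $T$ is large and $\Delta$ is bounded. Under the hypothesis of (ii), there is $T_1\asymp|y|$ such that $\Delta$ is bounded for $T\in[T_1,T_1+\sqrt{T_1}]$. Integration over this interval finishes the proof.
\end{proof}

\section{Convergence analysis under covariate shift}\label{sec:main}
Let $N(w)=\#\{l\le n:X_l\in[w]\}$. We use the NW estimator with a local bandwidth,
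\begin{equation}\label{eq:est}
\hat k=\hat k(x)=\max\{k\ge0:\theta^kN(x^{(k)})\ge1\},\qquad
\hat f_n(x)=\frac1{N(x^{(\hat k)})}\sum_{l:\,X_l\in[x^{(\hat k)}]}Y_l .
\end{equation}
It reads only the last $O(1+\log n)$ letters of each history. Contexts of variable length go back to Rissanen \cite{R}, and balancing the bias against the observed local sample size is the design-adaptive rule of Guerre \cite{G}.

Call a nonempty word $w$ \emph{scarce} if
\[
\theta^{|w|}\big(n_P\mu^P[w]\vee n_Q\mu^Q[w]\big)\le1 .
\]
Adding letters on the left preserves scarcity, and all sufficiently long words are scarce. Let $\tau(x)$ be the length of the shortest scarce suffix of $x$, and put
\begin{equation}\label{eq:Psi}
\Psi(n_P,n_Q)=\sum_{w\text{ scarce}}\theta^{|w|}\mu^Q[w]=\frac1{1-\theta}\int\theta^{\tau(x)}\,\mu^Q(\dd x).
\end{equation}
This quantity does not change if a sample size $0$ is replaced by $1$. The radius $e^{-\tau(x)}$ is the analogue of the spread function of \cite{SZ}. We first show that it determines the risk, although successive histories overlap.

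\begin{proposition}\label{prop:psi}
For all irreducible and aperiodic $P,Q$ we have $\cR(n_P,n_Q)\asymp\Psi(n_P,n_Q)$, and $\hat f_n$ attains this order.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $|w|=k\ge1$. The covariance of $\one_{[w]}(X^P_0)$ and $\one_{[w]}(X^P_j)$ is at most $\mu^P[w]$ for $0\le j<k$. For $j\ge k$ it equals
\[
\mu^P[w]^2\Big(\frac{(P^{j-k+1})_{w_kw_1}}{\pi^P_{w_1}}-1\Big),
\]
and the bracket decays geometrically in $j-k$. The same holds for $Q$, so
\begin{equation}\label{eq:var}
\Var N(w)\lesssim|w|\,\E[N(w)].
\end{equation}
Given the covariates, $\hat f_n(x)$ has squared bias at most $L^2\theta^{\hat k}$ and variance at most $\sigma^2\theta^{\hat k}$. By \eqref{eq:Psi}, it suffices to prove $\E[\theta^{\hat k(x)}]\lesssim\theta^{\tau}$ uniformly in $x$, where $\tau=\tau(x)$.

Fix $j_0\in\mathbb N$ with $\theta^{j_0}\le1/2$ and put $k_1=\tau-1-j_0$. If $1\le k\le k_1$, then $x^{(\tau-1)}$ is a nonempty word that is not scarce, and so
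\[
\E[N(x^{(k)})]\ge\E[N(x^{(\tau-1)})]>\theta^{1-\tau}\ge2\theta^{-k}.
\]
Chebyshev's inequality and \eqref{eq:var} give $\PP(N(x^{(k)})<\theta^{-k})\lesssim k\theta^\tau$. Since $\hat k=k-1$ implies $N(x^{(k)})<\theta^{-k}$, we obtain
\[
\E[\theta^{\hat k}]\le\theta^{k_1}+\sum_{k=1}^{k_1}\theta^{k-1}\PP\big(N(x^{(k)})<\theta^{-k}\big)\lesssim\theta^\tau .
\]

\emph{Lower bound.} Let $\cW=\{x^{(\tau(x))}:x\in\cX\}$. The sets $[w]$, $w\in\cW$, form a finite partition of $\cX$. For $0<c\le L/2$ and signs $\varepsilon_w$, put
\[
f_\varepsilon=c\sum_{w\in\cW}\varepsilon_we^{-\beta|w|}\one_{[w]} .
\]
Histories in different cells $[w],[w']$ have a common suffix shorter than both $w$ and $w'$. Hence $f_\varepsilon\in\cH(\beta,L)$. Lemma \ref{lem:cube} and \eqref{eq:Psi} show that every estimator has maximal risk at least
\begin{equation}\label{eq:lower}
c^2(1-\theta)\Psi(n_P,n_Q)-C_0c^4\sum_{w\in\cW}\theta^{2|w|}\mu^Q[w]\,\E[N(w)].
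\end{equation}
Scarcity gives $\theta^{|w|}\E[N(w)]\le2$, so the last sum is at most $2(1-\theta)\Psi(n_P,n_Q)$. It remains to choose $c$ with $C_0c^2\le1/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P,Q$ be irreducible and aperiodic. The following hold uniformly in $n_P$ and $n_Q$, and in each case $\hat f_n$ attains the stated order.
\begin{enumerate}
\item Suppose that $Q\ll P$ and $(P,Q)$ is not aligned. If $(s,t)$ maximizes $n_P^sn_Q^t$ over $\cK$, then
\[
\cR(n_P,n_Q)\asymp\frac{n_P^{-s}\,n_Q^{-t}}{1+st\sqrt{\log n}} .
\]
\item If $Q\ll P$ and $(P,Q)$ is aligned, then $\cR(n_P,n_Q)\asymp n_P^{-s_\ast}\wedge n_Q^{-t_\ast}$.
\item If $Q\not\ll P$, then $\cR(n_P,n_Q)\asymp n_Q^{-t_\ast}$.
\end{enumerate}
In particular, $\cR(0,n)\asymp n^{-t_\ast}$, and $\cR(n,0)\asymp n^{-s_\ast}$ whenever $Q\ll P$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:psi}, we have to estimate $\Psi=\Psi(n_P,n_Q)$, and we may assume $n_P,n_Q\ge1$. Put $y=(\log n_P,\log n_Q)$.

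Suppose first that $Q\ll P$ and let $z\in\Gamma$. For a word $w=w_0\dots w_k$ with $\mu^Q[w]>0$, write $S(w)=(U(w),V(w))=\sum_{l=1}^kg_{w_{l-1}w_l}$. Then
\[
\theta^{|w|}\mu^P[w]=\theta\pi^P_{w_0}e^{-U(w)},\qquad\theta^{|w|}\mu^Q[w]=\theta\pi^Q_{w_0}e^{-V(w)} .
\]
Thus $w$ is scarce if $S(w)\ge y$, and only if $S(w)\ge y-c_0\one$, for a constant $c_0$. By the definition of $Q_z$,
\[
\theta^{|w|}\mu^Q[w]=\theta\,\frac{a_{w_0}(z)}{a_{w_k}(z)}\,e^{-z^\top S(w)}\,\PP_z(\zeta_0\dots\zeta_k=w).
\]
Summing over words gives, uniformly in $z\in\Gamma$,
\begin{equation}\label{eq:J}
J_z(y)\lesssim\Psi\lesssim J_z(y-c_0\one),\qquad J_z(y)=\int_{\{x\ge y\}}e^{-z^\top x}\,G_z(\dd x).
\end{equation}
Cut the quadrant of integration into unit strips, vertical if $s\ge t$ and horizontal otherwise. From \eqref{eq:strip} and $s\vee t\asymp1$ we get
\begin{equation}\label{eq:crude}
\Psi\lesssim e^{-z^\top y}=n_P^{-s}n_Q^{-t}\qquad\text{for every }z\in\Gamma .
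\end{equation}

(i) Both sides are of constant order for bounded $y$, so let $|y|\ge\ell_0\vee2$. Then $|y|\asymp\log n$, and the maximizer $z=(s,t)$ lies on $\Gamma$. If $st>0$, we cut the quadrant into unit squares and apply Lemma \ref{lem:green}(i) to obtain
\[
\Psi\lesssim\frac{e^{-z^\top y}}{\sqrt{|y|}}\sum_{j,l\ge0}e^{-sj-tl}\lesssim\frac{e^{-z^\top y}}{st\sqrt{|y|}} .
\]
Together with \eqref{eq:crude}, this proves the upper bound.

For the lower bound we first find a point $y'$ such that
\begin{equation}\label{eq:ray}
y'\in\R_+m_z,\qquad y'\ge y,\qquad z^\top y'=z^\top y,\qquad|y'|\asymp|y| .
\end{equation}
Write $m_z=(m_1,m_2)$. If $st>0$, the first order condition says that $y\in\R_+m_z$, and we take $y'=y$. If $t=0$, moving along $\Gamma$ in the direction $(-m_2,m_1)$ cannot increase $z^\top y$. Hence $y_2\le y_1m_2/m_1$, and we take $y'=(y_1,y_1m_2/m_1)$. The case $s=0$ is symmetric.

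Assume $t\le s$; otherwise exchange the coordinates in what follows. Consider the disjoint squares
\[
y'+(0,2j\ell)+[0,\ell]^2,\qquad j\in\mathbb N_0,\quad 2j\ell\le t^{-1}\wedge|y|^{1/2},
\]
with $0^{-1}=\infty$. By \eqref{eq:ray}, they lie in $\{x\ge y\}$, and $e^{-z^\top x}\gtrsim e^{-z^\top y}$ on each of them. Each has $G_z$-measure $\gtrsim|y|^{-1/2}$ by Lemma \ref{lem:green}(ii). Since $s\asymp1$, it follows from \eqref{eq:J} that
\[
\Psi\gtrsim e^{-z^\top y}\,\frac{t^{-1}\wedge|y|^{1/2}}{|y|^{1/2}}\asymp\frac{e^{-z^\top y}}{1+st\sqrt{|y|}} .
\]

(ii) The upper bound is \eqref{eq:crude} at the endpoints of $\Gamma$. Let $u-cv$ be a coboundary. Then $M(s,0)$ is similar to $M(0,cs)$, so $t_\ast=cs_\ast$. Moreover, $|U_k-cV_k|\le C$ for all $k$. Put $b=((y_1+C)/c)\vee y_2$. At the first $k$ with $V_k\ge b$, we have $S_k\ge y$ and $V_k\le b+\max v$. Taking $z=(0,t_\ast)$ in \eqref{eq:J} gives $\Psi\gtrsim e^{-t_\ast b}\asymp n_P^{-s_\ast}\wedge n_Q^{-t_\ast}$.

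(iii) Part (ii), applied to the pair $(Q,Q)$, gives $\Psi\le\Psi(0,n_Q)\asymp n_Q^{-t_\ast}$. Choose $(i_0,j_0)\in\cE$ with $p_{i_0j_0}=0$. Since $Q$ is irreducible and aperiodic, there are words $b^i$, $i\in\cA$, of a common length that begin with $i_0j_0$ and satisfy $\mu^Q[b^ii]>0$. For a word $w$ with first letter $i$, put $w'=b^iw$. The map $w\mapsto w'$ is injective, $\mu^P[w']=0$, and
\[
\theta^{|w|}\mu^Q[w]\lesssim\theta^{|w'|}\mu^Q[w']\le\theta^{|w|}\mu^Q[w].
\]
If $w$ is scarce for $(0,n_Q)$, then $w'$ is therefore scarce for $(n_P,n_Q)$. Hence $\Psi\gtrsim\Psi(0,n_Q)$.
\end{proof}

\begin{remark}
By part (iii), if a single target transition is impossible under the source, then no amount of source data improves the risk by more than a constant factor. The upper bounds in the theorem use only that, given the covariates, the noise variables are centered and uncorrelated with variance at most $\sigma^2$.
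\end{remark}

\section{Explicit rates}\label{sec:explicit}
\subsection{Comparison with $\alpha$-families}
Let $Q\ll P$ and $n_Q=0$. Define the R\'enyi cross-entropy rate
\[
H(s)=\frac1s\log\varrho\big((q_{ij}p_{ij}^{-s})_{i,j}\big),\qquad H(0)=-\sum_{(i,j)\in\cE}\pi^Q_iq_{ij}\log p_{ij}.
\]
The function $sH(s)=\Lambda(s,0)+2\beta(1-s)$ is convex and vanishes at $0$. By the facts recalled in Section \ref{sec:tilt}, $H$ is continuous and nonnegative. It is constant if $\log p_{ij}$ is a constant plus a coboundary on $\cE$, and strictly increasing otherwise. The equation for $s_\ast$ reads
\begin{equation}\label{eq:sstar}
s_\ast=\frac{2\beta}{2\beta+H(s_\ast)} .
\end{equation}
On the other hand,
\[
\rho_{e^{-k}}(\mu^P,\mu^Q)=\sum_{|w|=k,\ \mu^Q[w]>0}\frac{\mu^Q[w]}{\mu^P[w]}\asymp e^{kH(1)},
\]
so the $\alpha$-family index of $(\mu^P,\mu^Q)$ is $\alpha=H(1)$. The effective dimension $H(s_\ast)$ tends to $\alpha$ as $\beta\to\infty$, that is, for short memory. As $\beta\to0$ it tends to $H(0)$, the logarithm of the perplexity of target text under the source model.

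Let $\tilde f_h$ be the estimator of \cite{PMW,T}, which averages the responses with covariates in $B(x,h)$ and returns $0$ if there are none.

\begin{proposition}\label{prop:alpha}
If $H$ is not constant, then $s_\ast>2\beta/(2\beta+\alpha)$, and for some $\epsilon>0$,
\[
\inf_{h>0}\sup_{f^\ast\in\cH(\beta,L)}\E\big[\|\tilde f_h-f^\ast\|^2_{L^2(\mu^Q)}\big]\gtrsim n^{-s_\ast+\epsilon}.
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:sstar} and $H(s_\ast)<H(1)$. For the second we may take $h=e^{-k}$ with $k\in\mathbb N_0$, so that $\tilde f_h(x)$ depends on $x$ only through $x^{(k)}$. Fix a letter $i$ and an integer $j$ such that $Q^j$ has positive entries. The function $Le^{-\beta(k+j)}\one_{\{x_{-k-j}=i\}}$ belongs to $\cH(\beta,L)$, and its conditional variance under $\mu^Q$ given $x^{(k)}$ is $\gtrsim\theta^k$. The maximal risk is therefore $\gtrsim\theta^k$. Taking $f^\ast\equiv L$ and using Jensen's inequality, we see that it is also at least a constant multiple of
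\[
B_k=\int\frac{\mu^Q(\dd x)}{1+n\mu^P[x^{(k)}]},
\]
which is nondecreasing in $k$.

By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the variables $-k^{-1}\log\mu^P[x^{(k)}]$ satisfy a large deviation principle under $\mu^Q$. The rate function $I$ is the Legendre transform of $sH(s)$. For $A>0$ and $k_n=\lceil A^{-1}\log n\rceil$, Varadhan's lemma \cite[Theorem 4.3.1]{DZ} and the minimax theorem give
\[
\frac{\log B_{k_n}}{k_n}\longrightarrow\sup_{u\in\R}\min_{0\le s\le1}\{s(u-A)-I(u)\}=\min_{0\le s\le1}s(H(s)-A)=:\Phi(A).
\]
Treating $k<k_n$ and $k\ge k_n$ separately, we find that the maximal risk is $\gtrsim n^{-2\beta/A}\wedge n^{\Phi(A)/A+o(1)}$ for every bandwidth.

Put $A_\ast=2\beta/s_\ast=2\beta+H(s_\ast)$. For $s<s_\ast$ we have $s(H(s)-A_\ast)\ge-sA_\ast>-2\beta$. For $s_\ast\le s\le1$ we have $s(H(s)-A_\ast)\ge-2\beta s$, with strict inequality at $s=1$. Hence $\Phi(A_\ast)>-2\beta$. For $A$ slightly larger than $A_\ast$, both $-2\beta/A$ and $\Phi(A)/A$ therefore exceed $-s_\ast$.
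\end{proof}

\subsection{Pooling source and target data}
For a pair that is not aligned, put
\[
\kappa_-=-\gamma'(0)=\frac{\partial_t\Lambda}{\partial_s\Lambda}(s_\ast,0),\qquad\kappa_+=-\gamma'(t_\ast)=\frac{\partial_t\Lambda}{\partial_s\Lambda}(0,t_\ast).
\]

\begin{corollary}\label{cor:pool}
Suppose that $Q\ll P$ and $(P,Q)$ is not aligned, as is the case whenever $P\ne Q$ have the same zero pattern. Then $0<\kappa_-<s_\ast/t_\ast<\kappa_+$, and for $n_P\ge2$,
\[
\cR(n_P,n_Q)\asymp\begin{cases}
n_P^{-s_\ast},&n_Q\le n_P^{\kappa_-},\\
n_P^{-E(\kappa)}(\log n_P)^{-1/2},&n_Q\asymp n_P^\kappa\text{ with fixed }\kappa\in(\kappa_-,\kappa_+),\\
n_Q^{-t_\ast},&n_Q\ge n_P^{\kappa_+}.
\end{cases}
\]
On $(\kappa_-,\kappa_+)$, the exponent $E(\kappa)=\max_{(s,t)\in\cK}(s+\kappa t)$ is strictly convex and strictly larger than both $s_\ast$ and $\kappa t_\ast$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:geom}, $-\gamma'$ is strictly increasing, and its average over $[0,t_\ast]$ is $s_\ast/t_\ast$. The unique maximizer of $\gamma(t)+\kappa t$ is $0$ for $\kappa\le\kappa_-$ and $t_\ast$ for $\kappa\ge\kappa_+$. In between it is an interior point, which equals $E'(\kappa)$ and is continuous and strictly increasing in $\kappa$. Now apply Theorem \ref{thm:main}(i).
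\end{proof}

In cases (ii) and (iii) of Theorem \ref{thm:main}, pooling gains at most a constant factor over the better sample. The hypothesis of the corollary is thus also necessary for a polynomial gain.

\subsection{The optimal source chain}
We now fix $Q$ and choose the source. Let $Q^{\circ r}$ have entries $q_{ij}^r$ on $\cE$ and zeros elsewhere, and let $\mathsf h_r=(1-r)^{-1}\log\varrho(Q^{\circ r})$ be the R\'enyi entropy rate of $Q$ of order $r\in(0,1)$. The function $\theta^{2r-1}\varrho(Q^{\circ r})$ is strictly decreasing in $r$. It exceeds $1$ at $r=1/2$ and equals $\theta$ at $r=1$. From now on, let $r\in(1/2,1)$ be the solution of
\begin{equation}\label{eq:r}
\varrho(Q^{\circ r})=\theta^{1-2r}.
\end{equation}
With $b$ a positive right Perron vector of $Q^{\circ r}$, define the \emph{tempered chain} $\bar P$ and an exponent $\bar s$ by
\[
\bar p_{ij}=\theta^{2r-1}q_{ij}^r\,\frac{b_j}{b_i},\qquad\bar s=\frac1r-1 .
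\]
The power $r=1/(1+\bar s)$ is familiar from coding and guessing \cite{C,Ar}, where it minimizes $\sum_w\nu(w)\mu(w)^{-\bar s}$ over probability vectors $\mu$. For H\"older regression on a cube with Lebesgue loss, it is known that sequential designs do not improve on uniform sampling from the target \cite{CWN}. In our model they typically do improve on the target, but a passive Markov source achieves the whole gain.

Let $\cR_{\mathrm{seq}}(n)$ be the minimax risk when the infimum also ranges over all sequential designs with $n$ observations. Recall that $Q$ has \emph{maximal entropy} on its transition graph if $\log q_{ij}$ is a constant plus a coboundary on $\cE$. For a positive matrix this means that the letters are independent and uniform.

\begin{theorem}\label{thm:best}
\begin{enumerate}
\item The source $\bar P$ has exponent $s_\ast=\bar s$. Every other irreducible and aperiodic source $P$ with $Q\ll P$ has $s_\ast<\bar s$.
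\item $\cR_{\mathrm{seq}}(n)\asymp n^{-\bar s}$.
\item The exponents of the tempered chain and of the target satisfy
\[
\bar s=\frac{2\beta}{2\beta+\mathsf h_{1/(1+\bar s)}},\qquad t_\ast=\frac{2\beta}{2\beta+\mathsf h_{1-t_\ast}} .
\]
We have $\bar s=t_\ast$ if $Q$ has maximal entropy, and $\bar s>t_\ast$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $r(1+\bar s)=1$ and $(2r-1)(1+\bar s)=1-\bar s$, we have $\theta^{1-\bar s}q_{ij}=(\bar p_{ij}b_i/b_j)^{1+\bar s}$. For any source $P$ with $Q\ll P$, it follows that
\[
M(\bar s,0)_{ij}=\bar p_{ij}\Big(\frac{\bar p_{ij}}{p_{ij}}\Big)^{\bar s}\Big(\frac{b_i}{b_j}\Big)^{1+\bar s},\qquad(i,j)\in\cE .
\]
The last factor does not affect the spectrum, so $\Lambda(\bar s,0)=0$ if $P=\bar P$. In general, let $(\bar Z_l)$ be the stationary $\bar P$-chain. Jensen's inequality gives
\[
\Lambda(\bar s,0)=\lim_{k\to\infty}\frac1k\log\E\bigg[\prod_{l=1}^k\Big(\frac{\bar p_{\bar Z_{l-1}\bar Z_l}}{p_{\bar Z_{l-1}\bar Z_l}}\Big)^{\bar s}\bigg]\ge\bar s\sum_{(i,j)\in\cE}\pi^{\bar P}_i\bar p_{ij}\log\frac{\bar p_{ij}}{p_{ij}} .
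\]
The sum is a relative entropy rate and is positive for $P\ne\bar P$. In that case $s_\ast<\bar s$.

(ii) The upper bound follows from (i) and Theorem \ref{thm:main}. For the lower bound, define $\Psi$ and the partition $\cW$ as in Section \ref{sec:main}, for the source $\bar P$ and the sample sizes $(n,0)$. Then $\Psi\asymp n^{-\bar s}$. The definition of $\bar P$ gives, for all words,
\[
\theta^{|w|}\mu^{\bar P}[w]\asymp\big(\theta^{2|w|}\mu^Q[w]\big)^r .
\]
Hence $\theta^{2|w|}\mu^Q[w]\lesssim n^{-1/r}$ for $w\in\cW$. By Lemma \ref{lem:cube}, the bound \eqref{eq:lower} holds for every sequential design, with $N(w)$ counting the points of that design in $[w]$. Since $\sum_{w\in\cW}N(w)=n$, the maximal risk is at least
\[
c^2c'n^{-\bar s}-Cc^4n^{1-1/r}=c^2(c'-Cc^2)\,n^{-\bar s},
\]
where $c',C>0$ depend neither on $c$ nor on the design. Choose $c$ small.

(iii) The identities are rearrangements of \eqref{eq:r} and of $\Lambda(0,t_\ast)=0$. The source $P=Q$ has exponent $t_\ast$. By (i), $t_\ast\le\bar s$, with equality if and only if $Q=\bar P$. If $Q=\bar P$, then $(1-r)\log q_{ij}$ is a constant plus a coboundary, so $Q$ has maximal entropy. Conversely, if $Q$ has maximal entropy, its R\'enyi entropy rate does not depend on the order, and the two identities give $\bar s=t_\ast$.
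\end{proof}

\begin{example}
Let $\cA=\{0,1\}$, and let the source and the target change state with probabilities $p,q\in(0,1)$. Both invariant distributions are uniform, so without memory the effective sample size of \cite[Section 5.1]{T} is $n_P+n_Q$. With memory, the curve $\Gamma$ is given by
\[
p^{-s}q^{1-t}+(1-p)^{-s}(1-q)^{1-t}=e^{2\beta(1-s-t)} .
\]
Take $q=0.1$ and $\theta=1/2$. Training on the target gives $t_\ast\approx0.58$, whereas its $\alpha$-family exponent is $1/2$. The best source changes state with probability about $0.20$ and gives $\bar s\approx0.62$. A source of fair coin tosses has $s_\ast=1/2$, and pooling it with target data improves polynomially on both samples for $\kappa$ between $\kappa_-\approx0.73$ and $\kappa_+\approx1.03$.
\end{example}

\begin{example}
On three letters, let $q_{ij}=1/3$. Let $P$ have diagonal entries $p\in(0,1/3]$ and off-diagonal entries $(1-p)/2$. Both chains are reversible, with uniform invariant distribution and absolute spectral gap at least $1/2$. Nevertheless, $1=\varrho(M(s_\ast,0))\ge\theta p^{-s_\ast}/3$, so $s_\ast\to0$ as $p\to0$. Once the response has memory, the invariant distributions and spectral gaps of the letter chains give no positive lower bound on the rate exponent.
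\end{example}

\appendix
\section{Auxiliary results}
The following is a Bayesian form of Assouad's hypercube argument that allows sequential designs.

\begin{lemma}\label{lem:cube}
Let $A_1,\dots,A_J\subset\cX$ be disjoint Borel sets, let $0<\delta_j\le L$, and put $f_\varepsilon=\sum_j\varepsilon_j\delta_j\one_{A_j}$ for $\varepsilon\in\{-1,1\}^J$. Let $N_j=\#\{l\le n:X_l\in A_j\}$ and $C_0=(\sigma^2+L^2)/\sigma^4$. For every sequential design and every estimator,
\[
\max_\varepsilon\E_{f_\varepsilon}\big[\|\hat f-f_\varepsilon\|^2_{L^2(\mu^Q)}\big]\ge\sum_{j=1}^J\mu^Q(A_j)\,\delta_j^2\big(1-C_0\delta_j^2\,\E[N_j]\big),
\]
where the last expectation also averages over a uniformly distributed $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be uniform and independent of the seed and the noise. Let $\cF_l$ be generated by the seed and $Y_1,\dots,Y_l$, so that $X_l$ is $\cF_{l-1}$-measurable. The likelihood factorizes over $j$, which gives
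\[
\hat\varepsilon_{j,l}:=\E[\varepsilon_j\mid\cF_l]=\tanh\Big(\frac{\delta_j}{\sigma^2}\sum_{i\le l}Y_i\one_{A_j}(X_i)\Big).
\]
This is a martingale in $l$ that starts at $0$. Since $\tanh$ is $1$-Lipschitz,
\[
\Var(\hat\varepsilon_{j,l}\mid\cF_{l-1})\le\frac{\delta_j^2}{\sigma^4}\one_{A_j}(X_l)\Var(Y_l\mid\cF_{l-1})\le C_0\delta_j^2\one_{A_j}(X_l).
\]
Summing over $l$ yields $\E[\hat\varepsilon_{j,n}^2]\le C_0\delta_j^2\E[N_j]$. For $x\in A_j$, the posterior mean minimizes the squared error, so $\E[(\hat f(x)-\varepsilon_j\delta_j)^2]\ge\delta_j^2(1-\E[\hat\varepsilon_{j,n}^2])$. Integrate over $x\in A_j$ and sum over $j$.
\end{proof}

\end{document}
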